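# ON THE NUMBER OF PROXIES NEEDED FOR KERNEL RL WITHOUT OPTIMISTIC CLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic kernel value iteration hands one value proxy from each step to the step before it. It has been proposed that projecting this proxy onto a state-RKHS ball can replace optimistic closure, provided the conditional mean embedding is bounded and the optimal values lie in the ball. We determine, up to a constant factor, how many proxies these two assumptions require in the worst case when initial states are chosen adaptively.

We consider all deterministic schemes that fix $N$ proxies per step before seeing the initial state, and act greedily on the largest kernel ridge backup plus a multiple of the posterior deviation. Let $m$ and $d$ bound the ranks of the state and state-action kernels, and let $0<\varepsilon\le1/4$. If $N\le\varepsilon m/100$, then any projections and any confidence radii incur expected regret at least $\min\{T^{1-\varepsilon},d^{(H-2)/32}\sqrt T\}/(32m^2)$ on some instance. This holds once $d$ exceeds a polynomial in $m,H,\log T$ and a constant depending on $\varepsilon$. In this range one proxy attains $d^{O(H)}\sqrt T$. With $m+1$ proxies the regret falls to $\sqrt T$ times a polynomial.

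## 1 INTRODUCTION

Optimistic value iteration is the standard algorithm for reinforcement learning (RL) with linear or kernel models. It builds one proxy for the next-step value, regresses it on the data, and adds a bonus. It has guarantees against adversarial initial states in two settings: (i) the transitions map every bounded function into the state-action RKHS (Jin et al., 2020; Yang et al., 2020); (ii) they do so for functions in a state RKHS, and every optimistic proxy lies in a fixed ball of that space (Chowdhury & Oliveira, 2023). The last condition is *optimistic closure*, and Vakili (2024) suggested relaxing it.

The paper *On Kernel RL without Optimistic Closure* (Anonymous) replaces closure by a projection. Its algorithm, KOVI-Proj, moves each proxy back into the ball. The claimed regret is $\sqrt T$ times a polynomial in the horizon and the information gain, assuming only a bounded embedding and realizable optimal values. A projection need not preserve optimism, however. We ask whether a better projection, a larger bonus, or a few extra proxies can deliver such a bound.

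All three changes lead to greedy policies for an index of the form

$$\widetilde Q_h(z)=r_h(z)+\max_{i\le N}\widehat f_h^{\,V^i_{h+1}}(z)+\beta_h\,\sigma_h(z).$$

Our starting point is that $N$ proxies ignore a subspace of codimension at most $N$. An informative action can be hidden in that subspace, so that only the bonus selects it. The bonus can in turn be drawn to many useless actions. We show how to repeat this obstruction at a constant fraction of the steps without using up the dimensions of the state RKHS.

Our contributions are as follows.

(1) **A lower bound for every projection.** For deterministic schemes that plan before seeing an adaptively chosen initial state, $N\le\varepsilon m/100$ proxies force regret $\min\{T^{1-\varepsilon},d^{(H-2)/32}\sqrt T\}/(32m^2)$ when $d$ is large enough (Theorem 3.4). The proxies and radii may be arbitrary functions of all past data.

(2) **An algorithm with $m+1$ proxies.** For a state kernel of rank $m$ and finitely many actions, an inflated simplex of plausible value functions gives regret $\sqrt T$ times a polynomial (Theorem 5.3). The same holds with one proxy, if it is drawn at random and hidden from the adversary, or chosen after the initial state is seen. So neither of those two restrictions can be dropped from (1).

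(3) **The rate below the threshold.** One projected proxy with geometrically growing radii matches the lower bound up to the constant in the exponent. In the parameter range of Corollary 5.5, the best regret is $d^{\Theta(H)}\sqrt T$ for every $N$ from $1$ to $m/400$.

## 2 PROBLEM SETUP AND ASSUMPTIONS

An episodic MDP has state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, unknown transitions $P_h$, and known rewards $r_h:\mathcal Z\to[0,1]$, where $\mathcal Z=\mathcal S\times\mathcal A$. In episode $t$ an adversary chooses $s_{1,t}$ as a function of the earlier episodes. The regret is

$$R(T)=\sum_{t=1}^T\big(V_1^*(s_{1,t})-V_1^{\pi_t}(s_{1,t})\big).$$

**RKHS structure.** The learner knows kernels $k(z,z')=\langle\phi(z),\phi(z')\rangle$ on $\mathcal Z$ and $\ell(s,s')=\langle\psi(s),\psi(s')\rangle$ on $\mathcal S$. Both are bounded by $2$, and their RKHSs $\mathcal H_k,\mathcal H_\ell$ are separable. The *rank* of a kernel is the dimension of its RKHS.

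**Assumption 2.1** (Restricted Bellman embedding and realizability; Anonymous). *For each $h$ there is an operator $M_h:\mathcal H_k\to\mathcal H_\ell$ with Hilbert–Schmidt norm at most $U$ such that*

$$\mathbb E_{s'\sim P_h(\cdot|z)}\,\psi(s')=M_h\phi(z)\qquad\text{for all }z\in\mathcal Z.$$

*In addition, $\|V_h^*\|_{\mathcal H_\ell}\le B$ for each $h$.*

**Kernel ridge predictors.** For a ridge parameter $\rho>0$, put $\Lambda_{h,t}=\rho I+\sum_{t'<t}\phi(z_{h,t'})\phi(z_{h,t'})^\top$ and

$$\widehat f^{\,V}_{h,t}(z)=\phi(z)^\top\Lambda_{h,t}^{-1}\sum_{t'<t}\phi(z_{h,t'})V(s_{h+1,t'}),\qquad \sigma_{h,t}(z)=\sqrt\rho\,\|\phi(z)\|_{\Lambda_{h,t}^{-1}}.$$

**Definition 2.2** ($N$-proxy scheme). *Before episode $t$, and without seeing $s_{1,t}$, the scheme chooses for each $h$:*

- *functions $V^1_{h+1},\dots,V^N_{h+1}:\mathcal S\to\mathbb R$, not necessarily distinct;*
- *a radius $\beta_{h,t}\ge0$ and a ridge parameter $\rho\ge1/T$.*

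*These are deterministic functions of the earlier episodes. The scheme then acts greedily, with any deterministic tie-breaking, on*

$$\widetilde Q_{h,t}(z)=r_h(z)+\max_{i\le N}\widehat f^{\,V^i_{h+1}}_{h,t}(z)+\beta_{h,t}\,\sigma_{h,t}(z).\tag{1}$$

**Remark 2.3.** KOVI-Proj is a one-proxy scheme for every deterministic choice of reference measure and anchor states. So is its unprojected version. The definition places no limit on computation or on the norms of the proxies.

## 3 A LOWER BOUND FOR ALL SCHEMES WITH FEW PROXIES

Throughout this section, $H\ge3$, $T\ge2$, $0<\varepsilon\le1/4$, and

$$m\ge100N/\varepsilon,\qquad d\ge\max\big\{(27mH\log T)^2,\;2^{28/\varepsilon}\big\}.\tag{2}$$

The constants are not optimized. Set

$$K=m-1,\quad D=\sqrt d,\quad q=\frac1{3D},\quad J=\lceil27mD\log T\rceil,\quad L=\min\Big\{\lfloor\log_DT\rfloor,\Big\lfloor\frac{H-3}4\Big\rfloor\Big\}.$$

**States and actions.** The actions are $0,\pm1,\dots,\pm J$. Each state $s$ carries a vector $v(s)\in\mathbb R^K$. For a finitely supported distribution $p$ on states, let $v(p)=\mathbb E_{s\sim p}v(s)$. States are built recursively in three ways.

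- A **leaf**, $\mathrm{leaf}(y)$, has vector $y$. Every action has reward $1$ and stays at the leaf.
- A **relay**, $\mathrm{relay}(p)$, has vector $v(p)$. Every action has reward $1$ and draws the next state from $p$.
- A **gate**, $\mathrm{gate}(j,p,p',x)$, has a class $j\in\{0,\dots,L\}$ and a toll $x\in[-1,1]$. Action $0$, the *pass*, has reward $1-x^+$ and leads to $p$. Every other action is an *exit*, has reward $1-x^-$, and leads to $p'$. Here $x^\pm=\max\{\pm x,0\}$. The vector of the gate is the coordinatewise maximum

$$\max\{v(p)-x^+\mathbf 1,\;v(p')-x^-\mathbf 1\}.\tag{3}$$

Let $\mathcal S$ consist of all states obtained in finitely many such operations with $\|v\|_2\le1/4$ at every stage. Write $r(z)$ for the reward above and $\bar v(z)$ for the mean vector of the next state.

**The MDPs.** There is one MDP $\mathcal M_\xi$ for each $\xi\in\{0,1,\dots,K\}$. We use the convention $v_0=\bar v_0=0$. The rewards are $r_h=r$ for $h<H$, and $r_H(s,a)=\frac12+2v_1(s)$.

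The transitions are those described above, except at step $H-1$. There, every pair $z$ moves to $\mathrm{leaf}(e_1/4)$ with probability $\frac12+\bar v_\xi(z)$, and to $\mathrm{leaf}(-e_1/4)$ otherwise. Only this step depends on $\xi$.

**The kernels.** Let

$$\psi(s)=(1,v(s)),\qquad\phi(z)=\big(\tfrac12,\bar v(z),\chi(z)\big),\qquad\chi(z)\in\mathbb R^{(L+1)J}.$$

The exit $\pm a$ of a class-$j$ gate has $\chi=\pm e_{j,a}$. All other pairs have $\chi=0$.

**Proposition 3.1** (The assumptions hold). *The kernels $\ell$ and $k$ are bounded by $2$ and have ranks $m$ and at most $d$. Every $\mathcal M_\xi$ satisfies Assumption 2.1 with $U=\sqrt{m+3}$ and $B=H$.*

*Proof.* The bounds on the kernels are immediate. Since $L+1\le H/3$ and $J\le d/H+1$, the dimension of $\phi$ is at most $m+d/3+H/3\le d$.

The mean of $\psi(s')$ is $(1,\bar v(z))$ for $h\ne H-1$, and $(1,\frac12\bar v_\xi(z)e_1)$ for $h=H-1$. Both are linear in $\phi(z)$, with squared Frobenius norm at most $K+4$.

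By construction, $\max_a\{r(s,a)+\bar v_\xi(s,a)\}=1+v_\xi(s)$ for every $s$ and every $\xi$, including $\xi=0$. We have $V_H^*=\frac12+2v_1$, so backward induction gives

$$V_h^*(s)=H-h+\tfrac12+v_\xi(s)\qquad(h<H).\tag{4}$$

All these functions have norm at most $H$. ∎

Fix a scheme and an episode. Each predictor in (1) is linear in $\phi$, so their maximum is $G_h(\phi)=\max_{i\le N}\langle\theta_i,\phi\rangle$. Define

$$F_h(y)=G_h(\tfrac12,y,0)-G_h(\tfrac12,0,0)=\max_{i\le N}\{\langle b_i,y\rangle-c_i\},\qquad \min_ic_i=0.\tag{5}$$

Call $\mathrm{gate}(j,p,p',x)$ **shut** at step $h$ if

$$F_h(v(p))-x<F_h(v(p')).$$

At a shut gate, only the bonus can make the scheme pass. This seldom happens, whatever the radius.

**Lemma 3.2** (Shut gates are rarely passed). *Suppose that, during $T$ episodes, every gate is shut whenever it is visited. Then for each class $j$, the number of passes is at most $q$ times the number of visits.*

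*Proof.* It suffices to fix a step $h$. Let $W$ and $X$ count the visits and the passes of class $j$ at this step over all episodes.

Consider one pass, with feature $\phi$. Write $\|\cdot\|_*$ for the current norm $\|\cdot\|_{\Lambda^{-1}}$, and put $\beta'=\beta_{h,t}\sqrt\rho$. The exits $\pm a$ have features $\phi'\pm e_{j,a}$, where $\phi'=(\frac12,v(p'),0)$. By convexity of $G_h$ and the triangle inequality, their average index is at least

$$1-x^-+G_h(\phi')+\beta'\|e_{j,a}\|_*.$$

The gate is shut and the pass was greedy. Hence $\|\phi\|_*>\|e_{j,a}\|_*$ for every $a$.

Some pair $\pm a$ has been used at most $\lfloor W/J\rfloor$ times. Since $(\Lambda^{-1})_{ii}\ge1/\Lambda_{ii}$ and $\|\phi\|_2^2\le1/2$,

$$\frac1{2\rho}\ge\|\phi\|_*^2>\frac1{\rho+\lfloor W/J\rfloor}.$$

This forces $\rho<\lfloor W/J\rfloor$. Therefore $W\ge J$ and $\|\phi\|_*^2>J/(2W)$.

The matrix $\Lambda$ dominates $T^{-1}I$ plus the outer products of the earlier passes counted by $X$. All pass features lie in one $m$-dimensional subspace. The matrix determinant lemma then gives

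$$X\log\Big(1+\frac J{2W}\Big)\le m\log(1+T^2)\le3m\log T.$$

Because $J\le W$, the left side is at least $XJ/(3W)$. So $X\le9mW\log T/J\le qW$. ∎

The main step is to place many shut gates between the initial state and every informative leaf, while keeping the value of the initial state uncertain. Set

$$n=\lfloor K/40\rfloor,\qquad\eta=\frac{q^{N/n}}{32},\qquad\Delta=\frac1{4K}\min\Big\{1,\sqrt{D^{L+1}/T}\Big\},\qquad\delta=\frac\Delta2\Big(\frac\eta2\Big)^L.$$

By (2), $n\ge2N/\varepsilon$ and $D^{\varepsilon/2}\ge128$. Hence

$$\eta/2\ge(3D)^{-\varepsilon/2}/64\ge D^{-\varepsilon}.\tag{6}$$

**Lemma 3.3** (A layered initial state). *For any $F_1,\dots,F_{H-2}$ of the form (5), there is a state $s_1$ from which every trajectory has the following properties up to step $H-1$.*

*(i) Each gate is shut at the step where it is met, and the state at step $H-1$ is a leaf.*

*(ii) Relays lead from $s_1$ to one fixed gate of class $0$. Its toll is positive, its exits lead to $\mathrm{leaf}(0)$, and its vector is $\delta'e_\xi$ for some $\xi\in[K]$ and $\delta'\ge\delta$.*

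*(iii) The trajectory moves through layers $0,1,\dots,L+1$, unless it stops earlier at $\mathrm{leaf}(0)$. Layer $0$ contains only the gate in (ii) and relays. In layer $j\le L$ the trajectory meets at most two gates, all of class $j$. It enters layer $j+1$ only by passing one of them or, for $j\ge1$, by a single chance move of probability at most $q$.*

*(iv) Layer $L+1$ has no gates. Nonzero leaves occur only there, and have norm at most $\Delta$.*

*Proof idea; the full proof is in Appendix A.* If many steps undervalue most coordinate directions, one direction can be shut at many steps. Otherwise, at many steps a single proxy gives high weight to several coordinates, and therefore overvalues their average. A distribution with that average as its vector serves as bait. It attracts the scheme without changing the optimal value of the gate. Baited gates protect all but $N$ directions, and a singular-value potential shows that the remaining directions cost only a factor $\eta$ per layer.

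**Theorem 3.4** (Lower bound). *Let $H\ge3$, $T\ge2$ and $0<\varepsilon\le1/4$, and assume (2). For every $N$-proxy scheme there are an index $\xi$ and an adaptive choice of initial states such that, in $\mathcal M_\xi$,*

$$\mathbb E\,R(T)\ge\frac1{32m^2}\min\Big\{T^{1-\varepsilon},\;d^{(H-2)/32}\sqrt T\Big\}.$$

*Proof.* **The adversary.** The history determines the scheme's functions $F_h$ for episode $t$. The adversary supplies the state from Lemma 3.3. Let $\xi_t$ be the coordinate in part (ii). This rule is the same in every $\mathcal M_\xi$, and only finitely many histories can occur. Let $\mathbb P_\xi$ be the law of the history in $\mathcal M_\xi$.

**Little information is collected.** Let $T_j$ be the expected number of episodes that enter layer $j$ in $\mathcal M_0$. Lemmas 3.2 and 3.3 give

$$T_1\le qT,\qquad T_{j+1}\le qT_j+q\cdot2T_j=T_j/D.$$

Thus $T_{L+1}\le TD^{-(L+1)}/3$. For $|y|\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+y))\le\frac83y^2$. The chain rule and part (iv) give

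$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\xi)\le\tfrac83\Delta^2T_{L+1}\le\frac1{16K^2}.$$

By Pinsker's inequality, the total variation distance is at most $1/(4K)$.

**Exits are costly.** Let $X_\xi\in[0,T]$ count the episodes in which $\xi_t=\xi$ and the scheme exits the class-$0$ gate. Lemma 3.2 gives $\sum_{\xi\in[K]}X_\xi\ge T/2$. So some $\xi$ has $\mathbb E_0X_\xi\ge T/(2K)$, and then $\mathbb E_\xi X_\xi\ge T/(4K)$.

In each episode counted by $X_\xi$, the policy has value $H-\frac12$. By (4), the optimal value in $\mathcal M_\xi$ is at least $H-\frac12+\delta$. Using (6),

$$\mathbb E_\xi R(T)\ge\frac{\delta T}{4K}\ge\frac{D^{-\varepsilon L}}{32K^2}\min\Big\{T,\sqrt{TD^{L+1}}\Big\}.$$

**Conclusion.** If $L=\lfloor\log_DT\rfloor$, then $D^L\le T<D^{L+1}$, and the bound is at least $T^{1-\varepsilon}/(32K^2)$. Otherwise $D^{L+1}\le T$ and $L+1\ge(H-2)/4$. The bound is then at least

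$$\frac{D^{(L+1)/4}\sqrt T}{32K^2}\ge\frac{d^{(H-2)/32}\sqrt T}{32K^2}.\qquad∎$$

## 4 ALGORITHM: AN INFLATED SIMPLEX OF PROXIES

Now consider any MDP satisfying Assumption 2.1, with $\ell$ of rank at most $m$. The kernel $k$ may have infinite rank. Take $\rho=1$, and let $\gamma$ be the maximal information gain:

$$\gamma=\sup_{z_1,\dots,z_T}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j}\big).$$

Set

$$\alpha=U+2\sqrt{m(\gamma+\log(mHT))},\qquad\beta=(4m+5)B\alpha.$$

Before each episode, perform the following steps. We suppress the episode index.

1. **Plausible sequences.** Let $\mathcal C$ be the set of sequences $W=(W_1,\dots,W_H)$ with $\|W_h\|_{\mathcal H_\ell}\le B$ such that, for all $h$ and $s$,

$$\max_a\big(r_h+\widehat f_h^{\,W_{h+1}}-B\alpha\sigma_h\big)(s,a)\le W_h(s)\le\max_a\big(r_h+\widehat f_h^{\,W_{h+1}}+B\alpha\sigma_h\big)(s,a),\tag{7}$$

where $W_{H+1}=0$. This set is compact. If it is empty, use zero proxies.

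2. **A largest simplex.** Let $\nu\le m$ be the dimension of the affine hull of $\{W_1:W\in\mathcal C\}$. Choose $W^0,\dots,W^\nu\in\mathcal C$ whose first components span a simplex of maximal $\nu$-dimensional volume.

3. **Inflation.** Let $\overline W$ be the average of these sequences, and let $\lambda=2\nu+3$. The proxies are

$$V_h^i=\overline W_h+\lambda(W_h^i-\overline W_h),\qquad i=0,\dots,\nu.$$

They lie in the ball of radius $(2\lambda-1)B\le(4m+5)B$.

**Interaction.** For a nonempty set $I\subseteq\{0,\dots,\nu\}$, let $\pi_I$ be greedy for (1) with radius $\beta$ and the proxies indexed by $I$. We consider three choices.

(a) Use all indices. This is an $(m+1)$-proxy scheme.

(b) After seeing $s_1$, use one index that maximizes $V_1^i(s_1)$.

(c) Use one uniformly random index, independent of $s_1$ given the earlier episodes.

## 5 REGRET ANALYSIS

We first record a standard uniform confidence bound. We use the self-normalized inequality of Abbasi-Yadkori et al. (2011), in the Hilbert-space form of Abbasi-Yadkori (2012). It states that for predictable features $\phi_i$ and conditionally $R$-sub-Gaussian noise $\zeta_i$, with probability at least $1-p$ and for all $t$,

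$$\Big\|\sum_{i<t}\zeta_i\phi_i\Big\|^2_{\Lambda_t^{-1}}\le2R^2\Big(\tfrac12\log\det\Lambda_t+\log\tfrac1p\Big),\qquad\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top.$$

**Lemma 5.1** (Uniform confidence). *With probability at least $1-1/T$, for all $h$, $t\le T$, $z$ and $V\in\mathcal H_\ell$,*

$$\big|[P_hV](z)-\widehat f^{\,V}_{h,t}(z)\big|\le\|V\|_{\mathcal H_\ell}\,\alpha\,\sigma_{h,t}(z).\tag{8}$$

*Moreover, for every $h$ and every history,*

$$\sum_{t\le T}\sigma^2_{h,t}(z_{h,t})\le4\gamma,\qquad\sum_{t\le T}\sigma_{h,t}(z_{h,t})\le2\sqrt{\gamma T}.\tag{9}$$

*Proof.* Put $\zeta_i=\psi(s_{h+1,i})-M_h\phi(z_{h,i})$. The prediction error is the inner product of $V$ with

$$-M_h\Lambda_{h,t}^{-1}\phi(z)+\sum_{i<t}\zeta_i\,\phi(z_{h,i})^\top\Lambda_{h,t}^{-1}\phi(z).$$

The first term has norm at most $U\sigma_{h,t}(z)$. Each of the at most $m$ coordinates of $\zeta_i$ is $\sqrt2$-sub-Gaussian. Applying the inequality above to each coordinate and step, with $p=1/(mHT)$, gives (8).

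For (9), use $x\le2\log(1+x)$ on $[0,2]$, the determinant lemma, and Cauchy–Schwarz. ∎

Let $\mathcal G_t$ be the event that (8) holds in episodes $1,\dots,t$. It is determined before episode $t$. Episodes in which it fails contribute at most $H$ to the expected regret.

The next lemma shows that inflation enlarges the radius only once, with no compounding over steps. The reason is that the left inequality in (7) survives averaging.

**Lemma 5.2** (Inflation preserves the Bellman inequality). *On $\mathcal G_t$, the following hold in episode $t$.*

*(i) $V_1^*=\sum_i\omega_iV_1^i$, where $\sum_i\omega_i=1$ and $1/\lambda\le\omega_i\le3/\lambda$.*

*(ii) For every nonempty $I$ and every $s$,*

$$\max_{i\in I}V_1^i(s)-V_1^{\pi_I}(s)\le\mathsf B_I(s):=2\beta\,\mathbb E_{\pi_I}\Big[\sum_h\sigma_h(z_h)\,\Big|\,s_1=s\Big].$$

*Proof.* (i) By (8), $V^*\in\mathcal C$. Write $V_1^*=\sum_iu_iW_1^i$ with $\sum_iu_i=1$. Replacing vertex $i$ by $V_1^*$ multiplies the volume by $|u_i|$, so $|u_i|\le1$. The weights $\omega_i=(u_i+2)/\lambda$ have the stated properties.

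(ii) Average the left inequality in (7) over $W^0,\dots,W^\nu$. For every action $a$ this gives

$$\overline W_h(s)\ge\big(r_h+\widehat f_h^{\,\overline W_{h+1}}-B\alpha\sigma_h\big)(s,a).$$

Choose $a$ attaining the right-hand maximum in (7) for $W^i$. Since $V^i=\lambda W^i-(\lambda-1)\overline W$,

$$V_h^i(s)\le\big(r_h+\widehat f_h^{\,V^i_{h+1}}+(2\lambda-1)B\alpha\sigma_h\big)(s,a).$$

Let $Y_h=\max_{i\in I}V_h^i$, and let $z$ be the pair chosen by $\pi_I$ at $s$. The last display, the bound on $\|V^i_{h+1}\|_{\mathcal H_\ell}$, and (8) give

$$Y_h(s)\le\widetilde Q_h(z)\le r_h(z)+[P_hY_{h+1}](z)+2\beta\sigma_h(z).$$

Take expectations along $\pi_I$ and sum over $h$. ∎

**Theorem 5.3** (Polynomial regret). *Suppose Assumption 2.1 holds and $\ell$ has rank at most $m$. Against adaptive initial states, choices (a) and (b) satisfy*

$$\mathbb E\,R(T)\le4H(4m+5)B\alpha\sqrt{\gamma T}+H.$$

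*Choice (c) satisfies the same bound with $12H$ in place of $4H$.*

*Proof.* Work on $\mathcal G_t$. In (a) and (b), Lemma 5.2(i) gives $V_1^*(s_1)\le\max_{i\in I}V_1^i(s_1)$. So the regret of the episode is at most $\mathsf B_I(s_1)$.

In (c), let $R_i=V_1^*(s_1)-V_1^{\pi_{\{i\}}}(s_1)\ge0$. The two parts of Lemma 5.2 give $\sum_i\omega_iR_i\le\sum_i\omega_i\mathsf B_{\{i\}}(s_1)$. The weights differ by a factor of at most $3$. Hence the average of the $R_i$ is at most three times the average of the $\mathsf B_{\{i\}}(s_1)$.

In each case, sum over episodes and apply (9). ∎

A single projected proxy also achieves $\sqrt T$ regret, at an exponential price.

**Theorem 5.4** (One projected proxy). *Under the assumptions of Theorem 5.3, there is a one-proxy scheme, with proxies in the ball of radius $B$, such that*

$$\mathbb E\,R(T)\le4HB\alpha\,(1+4\sqrt\gamma)^{H-1}\sqrt{\gamma T}+H.$$

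*Proof.* Use the radii $\beta_h=B\alpha(1+4\sqrt\gamma)^{H-h}$. Record the index $y_{h,t}=\widetilde Q_{h,t}(z_{h,t})$ when an action is played. Set $V_{H+1,t}=0$ and

$$V_{h,t}\in\arg\min_{\|V\|_{\mathcal H_\ell}\le B}\sum_{t'<t}\big(V(s_{h,t'})-y_{h,t'}\big)^2.$$

We show by backward induction on $h$ that, for every $t$ and on $\mathcal G_t$,

$$Q_h^*\le\widetilde Q_{h,t}\le Q_h^*+2\beta_h\sigma_{h,t}.\tag{10}$$

This is clear for $h=H$. Suppose it holds at step $h+1$. Greediness gives, for $t'<t$,

$$0\le y_{h+1,t'}-V^*_{h+1}(s_{h+1,t'})\le2\beta_{h+1}\sigma_{h+1,t'}(z_{h+1,t'}).$$

By (9), this error vector has Euclidean norm at most $4\sqrt\gamma\,\beta_{h+1}$. Projection onto a closed convex set is nonexpansive, and $V^*_{h+1}$ is feasible. So the same bound holds for $V_{h+1,t}-V^*_{h+1}$ on the observed states.

Changing the labels by a vector $w$ changes the ridge prediction at $z$ by at most $\|w\|_2\,\sigma_{h,t}(z)$. Together with (8) for $V^*_{h+1}$, this gives

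$$\big|\widehat f_{h,t}^{\,V_{h+1,t}}-P_hV^*_{h+1}\big|\le(B\alpha+4\sqrt\gamma\,\beta_{h+1})\sigma_{h,t}\le\beta_h\sigma_{h,t},$$

which proves (10).

The regret of an episode is $\mathbb E_{\pi_t}\sum_h(V_h^*(s_h)-Q_h^*(z_h))$. By (10), this is at most $2\beta_1\mathbb E_{\pi_t}\sum_h\sigma_{h,t}(z_h)$. Apply (9). ∎

Let $\mathfrak R_N$ be the smallest worst-case expected regret of an $N$-proxy scheme. The worst case is over adaptive adversaries and over instances satisfying Assumption 2.1 with kernel ranks at most $m$ and $d$, $B=H$ and $U=\sqrt{m+3}$.

**Corollary 5.5** (The threshold). *Let $H\ge68$, $T\ge d^{H/8}$ and $d\ge\max\{(27mH\log T)^2,2^{112}\}$. Then*

$$\mathfrak R_N=d^{\Theta(H)}\sqrt T\quad\text{for }1\le N\le m/400,\qquad\quad\mathfrak R_N=\tilde{\mathcal O}\big(H^2m^{3/2}d\sqrt T\big)\quad\text{for }N\ge m+1.$$

*Proof.* Apply Theorem 3.4 with $\varepsilon=1/4$. Since $T^{1/4}\ge d^{H/32}$ and $32m^2\le d$, the lower bound is at least $d^{(H-34)/32}\sqrt T\ge d^{H/64}\sqrt T$. The upper bounds follow from Theorems 5.3 and 5.4, using $\gamma\le\frac d2\log(1+2T)$ and $m,H,\log T\le d$. ∎

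The conditions hold, for example, with $T=\lceil d^{H/8}\rceil$ and $d$ polynomial in $m$ and $H$.

## 6 DISCUSSION AND COMPARISONS

**Versus KOVI-Proj.** The hard instances have zero approximation error and information gain $O(d\log T)$. So Theorem 5.1 of Anonymous fails for adaptive initial states, and no change of projection or radius within Definition 2.2 restores it. The optimism step in that paper defines the approximation error as a supremum over the ball, whereas its theorem uses an infimum. That discrepancy was already raised in the review discussion appended to it. None of our proofs relies on that paper's theorems.

**Versus optimistic closure.** Under closure, Chowdhury & Oliveira (2023) obtain polynomial $\sqrt T$ regret in time-homogeneous MDPs with one deterministic proxy per step, computed without the initial state. Under realizability alone, a polynomial $\sqrt T$ guarantee for schemes of the form (1) needs $\Theta(m)$ proxies in the worst case.

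**Versus global optimism.** Under Assumption 2.1, both $Q_h^*-r_h$ and $V_h^*$ are linear in known features. Du et al. (2021) proved that such models are statistically tractable by optimizing over whole sequences of value functions, as Zanette et al. (2020) did under Bellman completeness. Our set $\mathcal C$ and choice (b) follow that idea, and we do not claim learnability as new. The additions in Section 5 are that a short list can be fixed before the initial state is known, and that one random member of it suffices. Hu & Simchi-Levi (2026) determine the unrestricted minimax regret in a different model, with Sobolev transition densities.

**Versus other lower bounds.** Weisz et al. (2021) prove an exponential bound for all algorithms when only $Q^*$ is linear. Kane et al. (2022) rule out polynomial time for linear $Q^*$ and $V^*$ unless NP = RP. Theorem 3.4 is unconditional and allows unlimited computation, but it restricts the form of the policy. Its family contains only $m$ MDPs. Zhang et al. (2026) give a gap-dependent lower bound for ellipsoidal optimistic algorithms in linear MDPs, which is polynomial in $H$.

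**Sources of the techniques.** Chains that defeat myopic exploration are classical; see Osband et al. (2019). Geometric growth of regression error under realizability is central to Wang et al. (2021). The largest simplex is the affine form of the barycentric spanner of Awerbuch & Kleinberg (2008). Inflating a small ensemble to obtain optimism parallels ensemble sampling for linear bandits (Janz et al., 2024).

**Limitations and possible improvements.** The range $m/400<N\le m$ and the constant in the exponent remain open. The lower bound uses an infinite state space and $2J+1$ actions, and it covers only bonuses proportional to the posterior deviation. The algorithm of Section 4 optimizes over a nonconvex set, and we make no claim that it is computationally efficient.

## REFERENCES

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.

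Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

Anonymous. On kernel RL without optimistic closure. Manuscript under double-blind review.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. ACML, 2023.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

D. Janz, A. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS, 2024.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

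D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. COLT, 2022.

I. Osband, B. Van Roy, D. Russo, and Z. Wen. Deep exploration via randomized value functions. *JMLR*, 2019.

S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. COLT, 2024.

R. Wang, D. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. I. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

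H. Zhang, Z. Zheng, and L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

## A PROOF OF LEMMA 3.3

We build the layers from last to first, assigning each gate a step $h\le H-2$ at which it is shut. Replacing $p$ by the point mass at $\mathrm{relay}(p)$ delays it by one step and preserves its vector. We insert such relays wherever they are needed for each gate to be reached at its assigned step.

Put $\tau_*=\Delta\eta^L$. Call a coordinate $\xi$ **favored** at step $h$ if $F_h(\tau_*e_\xi)\ge\tau_*/2$. Call the step **generous** if at least $K/2$ coordinates are favored. Since $H-2\ge4L+1$, there are either $2L+1$ generous steps or $2L+1$ steps that are not generous.

### Case 1: There are $2L+1$ steps that are not generous

By averaging, some coordinate $\xi$ is unfavored at $L+1$ steps $h_0<\dots<h_L$. At each of them, convexity and $F_h(0)=0$ give

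$$F_h(\tau e_\xi)<\tau/2\qquad\text{for all }0<\tau\le\tau_*.$$

Let layer $L+1$ be $\mathrm{leaf}(\tau_*e_\xi)$. If layer $j+1$ starts with a distribution $p$ of vector $\tau e_\xi$, let layer $j$ be

$$\mathrm{gate}(j,p,\mathrm{leaf}(0),\tau/2),$$

assigned to step $h_j$. This gate is shut, and by (3) its vector is $\frac\tau2e_\xi$. The class-$0$ gate has vector $2^{-(L+1)}\tau_*e_\xi=\delta e_\xi$. All four properties hold, with no chance moves.

### Case 2: There are generous steps $h_0<h_1<\dots<h_{2L}$

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^K$. Let $E_h$ be the subspace orthogonal to all the slopes $b_i$ in (5). It has codimension at most $N$, and $F_h=0$ on $E_h$.

For an invertible $K\times K$ matrix $A$, let $g(A)$ be the geometric mean of its $n$ smallest singular values. Since $g(A)^{-n}=\|\wedge^nA^{-1}\|$ and the operator norm is submultiplicative,

$$g(AA')\ge g(A)\,g(A').\tag{11}$$

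For $j=L+1,\dots,1$ we construct an invertible matrix $A_j$ with

$$\|A_j\|\le\Delta,\qquad g(A_j)\ge\Delta\eta^{L+1-j},\tag{12}$$

such that every $y\in A_j\mathbb B$ is the vector of a distribution starting layer $j$. For layer $L+1$, use leaves and $A_{L+1}=\Delta I$. Suppose layer $j+1$ has been built, where $j\ge1$.

**Step 1: Trim the ellipsoid.** Let $\tau$ be the $n$th smallest singular value of $A_{j+1}$. By (12),

$$\tau\ge g(A_{j+1})\ge\Delta\eta^{L-1}\ge2\tau_*.$$

Obtain $A$ from $A_{j+1}$ by lowering every singular value above $\tau$ to $\tau$. Then

$$g(A)=g(A_{j+1}),\qquad A\mathbb B\subseteq A_{j+1}\mathbb B\cap\tau\mathbb B.$$

Moreover, $A\mathbb B\supseteq\tau\mathbb B\cap E$ for a subspace $E$ of codimension less than $n$. For $y\in A\mathbb B$, write $p_y$ for a distribution starting layer $j+1$ with vector $y$.

**Step 2: Produce most coordinate vectors with shut gates.** Let $h'=h_{2j}$, and let $\Pi$ be the orthogonal projector onto $(E\cap E_{h'})^\perp$. Its trace is at most $n+N\le2n$. Call $\xi$ **light** if $\Pi_{\xi\xi}\le1/8$. All but at most $16n$ coordinates are light.

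For a light $\xi$, put $y=\tau(I-\Pi)e_\xi$. Then $y\in A\mathbb B$ and $F_{h'}(y)=0$. Also,

$$y_\xi\ge\tfrac78\tau,\qquad|y_{\xi'}|\le\tau\|\Pi e_\xi\|_2\le\tau/\sqrt8<\tfrac38\tau\quad(\xi'\ne\xi).$$

Define

$$S_\xi=\mathrm{gate}\big(j,p_y,\mathrm{leaf}(0),y_\xi-\tau/2\big).$$

Its toll is at least $3\tau/8>0$, so it is shut at step $h'$. By (3), $v(S_\xi)=\frac\tau2e_\xi$.

**Step 3: Form the bait.** Let $h=h_{2j-1}$. At least $K/2-16n\ge4n\ge4N$ coordinates are both light and favored at step $h$. So a single affine piece $\langle b,\cdot\rangle-c$ of $F_h$ is responsible for favoring four of them. Call this set of four coordinates $\Xi$. For $\xi\in\Xi$ we have $b_\xi\ge\frac12+c/\tau_*$.

Let $p'$ be uniform on the gates $S_\xi$ with $\xi\in\Xi$. Its vector is $w=\frac\tau8\sum_{\xi\in\Xi}e_\xi$. Since $c\ge0$ and $\tau\ge2\tau_*$,

$$F_h(w)\ge\frac\tau2\Big(\frac12+\frac c{\tau_*}\Big)-c\ge\frac\tau4,\qquad\text{whereas}\qquad\max_\xi w_\xi=\frac\tau8.$$

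**Step 4: Shut a gate without changing its vector.** For $y\in\frac1{16}A\mathbb B\cap E_h$, define

$$C_y=\mathrm{gate}\big(j,p_y,p',-\tfrac3{16}\tau\big).$$

It is shut at step $h$, because $F_h(y)+\frac3{16}\tau<\frac\tau4\le F_h(w)$. Coordinatewise,

$$w-\tfrac3{16}\tau\mathbf 1\le-\tfrac1{16}\tau\mathbf 1\le y.$$

Hence (3) gives $v(C_y)=y$.

**Step 5: Restore the missing directions.** Let $\Gamma$ be the orthogonal projector onto $A^{-1}E_h$, which has codimension at most $N$. For $u\in\mathbb B$, start layer $j$ with the following mixture:

- with probability $\frac12$, go to the gate $C_{A\Gamma u/16}$;
- with probability $q$, enter layer $j+1$ through $p_{A(I-\Gamma)u}$;
- otherwise, go to $\mathrm{leaf}(0)$.

The vector of this mixture is $A_ju$, where

$$A_j=A\Big(\tfrac1{32}\Gamma+q(I-\Gamma)\Big).$$

The second factor has at most $N$ singular values equal to $q\le1/32$, and all the others equal $1/32$. By (11),

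$$g(A_j)\ge g(A)\,q^{N/n}/32=\eta\,g(A_{j+1}).$$

Also $\|A_j\|\le\|A\|\le\Delta$, so (12) holds for layer $j$.

A trajectory in this layer meets at most one gate $C_y$, followed by at most one gate $S_\xi$. It reaches layer $j+1$ only by passing one of them or through the branch of probability $q$.

**Step 6: The first gate.** Apply the trimming of Step 1 and the construction of Step 2 to $A_1$, with class $0$ and step $h_0$. Neither uses the inequality $\tau\ge2\tau_*$. A light coordinate $\xi$ exists because $K>16n$. We obtain a shut gate with positive toll, exits leading to $\mathrm{leaf}(0)$, and vector $\frac\tau2e_\xi$, where

$$\tau/2\ge g(A_1)/2\ge\Delta\eta^L/2\ge\delta.$$

Let $s_1$ be this gate preceded by $h_0-1$ relays.

In both cases, every vector has norm at most $\Delta\le1/4$ and every toll has absolute value at most $\Delta$. So all the states constructed belong to $\mathcal S$. ∎
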